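# Ask the Target: Near-Optimal Gaussian Mixture Proposals From Pilot Draws and Density Evaluations

Claude

*Autonomous unpublished manuscript*

Many adaptive Markov chain Monte Carlo (MCMC) methods fit a Gaussian mixture to simulated values, with no assurance that the fit is nearly the best available. From samples alone this task is believed to be intractable in high dimension. We show that evaluating the target changes its complexity. Let $\pi$ be any density on $\mathbb R^d$ that can be evaluated up to a constant, and suppose that independent pilot draws are available from a density within a factor $\kappa$ of $\pi$. With high probability, our algorithm finds a mixture of $O(K/\epsilon^4)$ Gaussians whose acceptance rate, as an independence proposal, is within $\epsilon$ of the best attainable with $K$ components. If the pilot draws come from $\pi$, the same holds for total variation error. The number of draws, evaluations and real arithmetic operations is at most $d^C\exp(L^C)$, where $L=\epsilon^{-1}\log(\kappa K/\epsilon)$ and $C$ is universal. At cost $d^C\exp(KL^C)$, $K$ components suffice. No assumption is made on smoothness, tails, separation or conditioning, and $\pi$ need not be close to a mixture.

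**Key Words:** Adaptive MCMC; Agnostic learning; Independence sampler; Mixture model.

## 1. INTRODUCTION

Gaussian mixtures have long served as tractable substitutes for multimodal or skewed posterior distributions (West 1993). They supply the proposals of adaptive independence samplers (Andrieu and Moulines 2006; Giordani and Kohn 2010) and of adaptive importance samplers (Cappé et al. 2008). In the RAPTOR algorithm of Bai, Craiu, and Di Narzo (2011), a mixture fitted by online EM determines both a partition of the sample space and the random walk used in each region. The theory for these methods addresses the validity of the sampler and the convergence of its parameters. It does not show that a good mixture is found whenever one exists.

There is a reason for this gap. Diakonikolas, Kane, and Stewart (2017) proved that statistical query algorithms, which access a distribution through averages, have complexity $d^{\Omega(K)}$ for learning a mixture of $K$ Gaussians when $d$ is large relative to $K$. Bruna et al. (2021) derived hardness of the same task from lattice problems. The known general algorithms have an exponent of $d$ that grows with the number of components (Bakshi et al. 2022; Chen and Kalavasis 2026). These obstacles arise even when the target is exactly a mixture, which a posterior seldom is.

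An MCMC user has more than samples, however, because the unnormalized density can be evaluated anywhere. We prove that this is enough to fit the mixture globally. For every target, an $\epsilon$-optimal mixture can be computed from pilot draws and density evaluations. For fixed $\epsilon$, and with a constant factor more components, the cost is a fixed power of $d$ times a quasi-polynomial in $K$. When the criterion is the acceptance rate, the pilot may weight the modes incorrectly. This addresses the unstable estimates of mode proportions that Bai, Craiu, and Di Narzo (2011) report in the early part of a simulation.

The result concerns computational complexity. Our algorithm is not online EM, its constants are very large, and it requires independent pilot draws. We report no numerical experiments.

Section 2 describes the algorithm and its relation to earlier work. Section 3 states the results, and Section 4 gives examples. All proofs are in the Appendix.

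## 2. FITTING THE MIXTURE

### 2.1 Setting

Let $f=Z\pi$, with $Z>0$ unknown, and let the pilot density $\pi_0$ satisfy $\pi/\kappa\le\pi_0\le\kappa\pi$. We use one symbol for a measure and its density, and write $\rho(T)=\int T\,d\rho$. All Gaussians are nondegenerate, and $\mathcal M_K$ is the set of mixtures of at most $K$ of them. The two criteria are
$$\mathrm{TV}(\pi,q)=1-\int\min(\pi,q),\qquad \mathrm{acc}(q)=\iint\min\{\pi(x)q(y),\pi(y)q(x)\}\,dx\,dy .$$
The second is the stationary acceptance rate of the independence sampler with proposal $q$.

Fix $0<\epsilon\le1/4$, and put $\alpha=\epsilon/K$ and $L=\epsilon^{-1}\log(\kappa/\alpha)$. A Gaussian $N$ is *visible* if
$$N(\pi\ge\alpha N)\ge\epsilon. \tag{2.1}$$
We will see that components which are not visible contribute little to either criterion. Condition (2.1) is weak: $\pi$ may vanish on most of the mass of $N$, and most of $\pi$ may be unrelated to $N$.

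We use the following terms.

- A *quadratic* is a polynomial of degree at most two.
- A *source* is a routine that returns a random point or fails. Its law is a sub-probability measure.
- A *test* is a function $T:\mathbb R^d\to[0,1]$ for which unbiased $[0,1]$-valued estimates of $T(x)$ can be generated at any $x$.

The letters $c,C$ denote positive universal constants whose values may change. Numbered constants are universal and are fixed in the Appendix.

### 2.2 Learning One Component

A *learner* keeps weights on a pool of points and proposes Gaussians $\hat N$. It aims to score as well as an unknown visible Gaussian on a test that may be chosen after $\hat N$ has been seen. Success with probability $\exp(-L^C)$ is sufficient, since the learner can be restarted.

#### 2.2.1 Screening

Let $O$ be uniform on the group of orthogonal $4\times4$ matrices that fix $\mathbf 1=(1,1,1,1)^\top$. It acts on quadruples of points by $(Ox)_i=\sum_jO_{ij}x_j$. This action preserves Lebesgue measure, and it preserves $N^{\otimes4}$ for every Gaussian $N$.

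Draw $O$ and three pilot points $x_1,x_2,x_3$ once, and define
$$S=\big\{x_4:\ f^{\otimes4}(Ox)\ge(\alpha\epsilon/2)^4f^{\otimes4}(x)\big\}. \tag{2.2}$$
The source $\sigma_0=\pi_01_S$ draws a pilot point and fails unless it belongs to $S$. Screening removes points that lie far out along the narrow directions of a component.

#### 2.2.2 Recombination and the Pool

Lemma A.2 constructs, for parameters $(t,a,\delta)$, a number $t^*$ and random coefficients $\gamma_1,\dots,\gamma_\ell$. Given a source, its *recombination* returns $\sum_i\gamma_iY_i$, where the $Y_i$ are independent calls. It fails if any call fails. Recombination restores the part of a Gaussian that the target does not cover.

Let $\sigma$ be the recombination of $\sigma_0$ with parameters $(\alpha/\kappa,\epsilon^8/512,\delta)$, and set
$$\delta=e^{-C_1L},\qquad \beta=\min(\delta,t^*/4),\qquad \Lambda=\log(1/\beta),\qquad \eta=c_1\epsilon^2/\Lambda^2. \tag{2.3}$$
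The *pool* consists of the successful outcomes $y_i$ of $n=\lceil(d/\beta)^{C_2}\rceil$ calls to $\sigma$. The weight vector $w$ is initially uniform on the pool.

An *anchor* is a call to the recombination of $\pi_0$ with parameters $(\alpha/\kappa,\epsilon,\beta^{C_3})$.

#### 2.2.3 Trimming

The *fit* of a probability vector $\rho$ on the pool is the Gaussian $\hat N$ with the same mean and covariance. Thus $\rho(p)=\hat N(p)$ for every quadratic $p$. With $W=10^8$, call $\rho$ *regular* if
$$\operatorname{Var}_\rho(p)\le W\operatorname{Var}_{\hat N}(p)\quad\text{for all quadratics }p .$$
Symmetric Gaussian elimination on a matrix of order $O(d^2)$ either verifies this or finds a violating $p$.

Each round begins with $u_i=1\{w_i\le1/(\beta^2n)\}$. If $w(1-u)\ge2\eta$, trimming ends. Otherwise repeat the following steps while $w(1-u)<8\eta$.

1. Put $\rho=uw/w(u)$. If $\rho$ is regular, stop and announce its fit as the *candidate*.
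2. Otherwise take a violating $p$, normalized to have variance one under the fit and median zero under $\rho$. Replace $u$ by $u(1-hp^2)$, where $h$ is the largest number that keeps $u\ge0$ and $w(1-u)\le8\eta$.

Every execution of step 2, except possibly the last, sets a new coordinate of $u$ to zero. For the $j$th execution, let $\rho_j$ and $p_j$ be the vector and quadratic used, and let $\Delta_j$ be the $w$-mass removed.

#### 2.2.4 Reweighting

The learner now receives a test $T$ and generates a random quadratic $p$.

If there is no candidate, choose $j$ with probability proportional to $\Delta_j$ and draw an anchor $X$. In coordinates that make the fit of $\rho_j$ standard, choose $p$ uniformly from
$$p_j(y),\qquad |\nabla p_j(y)|^2,\qquad (\nabla p_j(X)\cdot y)^2. \tag{2.4}$$

If there is a candidate, use coordinates that make it standard. Draw anchors $X,X'$ and standard normal vectors $\xi_1,\dots,\xi_{d^2}$. Draw $\theta$ with density proportional to $1/\sin\theta$ on $[\theta_0,\pi/2]$, where $\theta_0=\beta^{C_4}$. With $T_i$ independent estimates of $T(X\cos\theta+\xi_i\sin\theta)$, put
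$$b=d^{-2}\sum_iT_i\xi_i,\qquad H=d^{-2}\sum_iT_i(\xi_i\xi_i^\top-I),$$
and choose $p$ uniformly from
$$\sin\theta\; b\cdot y+\cos\theta\; y^\top H(y-X'),\qquad |Hy|^2. \tag{2.5}$$

If $p$ is undefined, for instance because an anchor failed, take $p=0$. Finally, pick a uniform pool point $y_*$ and choose $\phi$ uniformly from
$$u,\qquad 1-u,\qquad 1\{p>p(y_*)\},\qquad 1\{p<p(y_*)\}.$$
The round ends with the update $w\leftarrow we^{\eta\phi}/w(e^{\eta\phi})$. A learner with an empty pool or a singular fit is abandoned.

### 2.3 Assembling the Mixture

Both $1-\mathrm{TV}(\pi,q)$ and $\mathrm{acc}(q)$ are concave in $q$. After slight smoothing, their derivatives can be used as tests. We run many learners against the derivative at the current mixture, add the candidate with the highest score, and repeat. To obtain $K$ components, we instead run $K$ learners together against the derivative at the mixture of their own candidates. Section A.6 gives both constructions and explains how the unknown $Z$ is handled.

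### 2.4 Other Approaches

Using samples alone, Bakshi et al. (2022) learn a mixture robustly in polynomial time for each fixed $K$. Their error is a small power of the misspecification. For exact mixtures with smallest weight $\omega_{\min}$, Chen and Kalavasis (2026) need time $d^{\mathrm{poly}(1/\omega_{\min})\log(1/\epsilon)}$. Do and Dao (2026) obtain fully polynomial density estimation for exact mixtures with a common spherical covariance.

Koehler, Lee, and Vuong (2025) and Lee and Santana-Gijzen (2025) combine access to the density with samples or warm starts. They assume rapidly mixing components and produce draws, not a fitted proposal.

The closest methodological precedent is Diakonikolas et al. (2024), who use queries to estimate gradients of a smoothed function and thereby accelerate agnostic supervised learning. Several other ingredients have known origins.

- The rotations in (2.2) are collisions in the sense of Kac (1956).
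- Linear combinations of sample points are used to encode Gaussians by Ashtiani et al. (2020).
- Trimming is a version of the filter of Diakonikolas et al. (2016). For its use with a majority of outliers, see Diakonikolas et al. (2023).
- Reweighting against distinguishers follows the boosting arguments of Trevisan, Tulsiani, and Vadhan (2009).
- Adding one component at a time follows Frank and Wolfe (1956) and Li and Barron (2000).

## 3. THEORETICAL RESULTS

We work under two conditions.

**(A1)** $\pi$ is a probability density on $\mathbb R^d$, and $f=Z\pi$ can be evaluated at any point.

**(A2)** Independent draws are available from a density $\pi_0$ with $\pi/\kappa\le\pi_0\le\kappa\pi$, where $\kappa\ge1$ is known. The function $\pi_0$ need not be known.

The *cost* of an algorithm is its total number of pilot draws, evaluations of $f$ and operations on real numbers. The operations are arithmetic, comparison, square root, exponential, logarithm, and generation of uniform and normal variables. Write $\mathrm{opt}_K=\inf_{q^*\in\mathcal M_K}\mathrm{TV}(\pi,q^*)$.

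**Theorem 1.** *Assume* (A1) *and* (A2). *Let $K\ge1$, $0<\epsilon\le1/4$ and $L=\epsilon^{-1}\log(\kappa K/\epsilon)$. There are a universal constant $C$ and randomized algorithms that achieve the following, each with probability at least $9/10$.*

(a) *At cost $d^C\exp(L^C)$, find a mixture $q$ of at most $CK/\epsilon^4$ Gaussians such that*
$$\mathrm{acc}(q)\ge\sup_{q^*\in\mathcal M_K}\mathrm{acc}(q^*)-\epsilon .$$
*This mixture also satisfies $\mathrm{TV}(\pi,q)\le2\,\mathrm{opt}_K+\epsilon$.*

(b) *If $\kappa=1$, find, with the same bounds on cost and number of components, a mixture $q$ such that $\mathrm{TV}(\pi,q)\le\mathrm{opt}_K+\epsilon$.*

(c) *At cost $d^C\exp(KL^C)$, achieve the conclusion of* (a), *or that of* (b) *when $\kappa=1$, with $q\in\mathcal M_K$.*

For fixed $\epsilon$, the cost in (a) and (b) is polynomial in $d$ as long as $\log(\kappa K)\le(\log d)^c$. It is quasi-polynomial in $d$ when $K$ and $\kappa$ are polynomial in $d$. Once $q$ is fixed, the independence sampler is an ordinary Metropolis–Hastings chain with a positive proposal density. The theorem controls its acceptance rate, but not its spectral gap, which also depends on the tails of $\pi$.

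The main step is the following dichotomy. Lemma A.3 defines what it means for a pool to be *good for* $N$. Such a pool contains a subset that resembles a sample from $N$, and $\nu$ denotes the uniform distribution on that subset.

**Proposition 1.** *Let $N$ be visible, let the pool be good for $N$, and suppose that $\mathrm{KL}(\nu\|w)\le\Lambda$ at the start of a round. For any test $T$, which may depend on the candidate, at least one of the following holds.*

(i) *There is a candidate $\hat N$, with $\mathrm{KL}(N\|\hat N)\le\beta^{-C}$ and $\hat N(T)\ge N(T)-\epsilon$.*

(ii) *With probability at least $\exp(-L^C)$, the update decreases $\mathrm{KL}(\nu\|w)$ by at least $\eta^2/2$.*

The initial divergence is at most $\Lambda$, so at most $2\Lambda/\eta^2\le L^C$ such decreases can occur in succession. Neither this number nor the probability in (ii) involves $d$.

## 4. EXAMPLES

### 4.1 Pilot Runs With Incorrect Proportions

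Suppose that the space is divided into regions of unknown probabilities $P_1,\dots,P_m$, and that $\pi$ can be sampled within each region. Choosing a region uniformly gives a pilot that satisfies (A2) for any $\kappa\ge1/\min_jP_j$. The pilot never has to move between regions, and the error in its proportions enters $L$ only through $\log\kappa$.

### 4.2 Restricted and Misspecified Mixtures

Let $\pi$ be the restriction of some $q^*\in\mathcal M_K$ to a measurable set $D$. The compactly supported test targets of Bai, Craiu, and Di Narzo (2011) have this form. Then $\mathrm{acc}(q^*)=q^*(D)$, so Theorem 1(a) gives an acceptance rate of at least $q^*(D)-\epsilon$, with no regularity condition on $D$.

More generally, if $\pi\le Aq^*$ for some $q^*\in\mathcal M_K$, then $\mathrm{acc}(q^*)\ge1/A$. The learned proposal therefore has acceptance rate at least $1/A-\epsilon$ in every dimension, however many modes $\pi$ has.

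## 5. CONCLUSION

Given independent pilot draws and density evaluations, the fitting problem behind mixture-based adaptation can be solved to within $\epsilon$ of the global optimum, for an arbitrary target, with a universal exponent of the dimension. We do not know whether the dependence on $K$ in Theorem 1(a) and (b) can be made polynomial for fixed $\epsilon$. It would also be useful to know whether updates such as (2.5) can improve online EM in practice.

## APPENDIX: PROOFS

### A.1 Standard Facts

**(F1)** If $X,X'$ are standard normal vectors with correlation $\varrho$, then $\|E[\varphi(X')\mid X]\|_2\le\|\varphi\|_{1+\varrho^2}$. A consequence of hypercontractivity is that $N(p^4)\le81N(p^2)^2$ for quadratics (O'Donnell 2014, chaps. 9 and 11). By the Paley–Zygmund inequality, every nonzero quadratic satisfies
$$N\big(p^2>N(p^2)/4\big)\ge1/144 .$$
If $p\neq0$ is a sum of squares of affine functions, then $N(p^2)\le3N(p)^2$, and hence $N(p>N(p)/2)\ge1/12$.

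**(F2)** For $N=N(\mu,\Sigma)$, the Poincaré inequality gives $\operatorname{Var}_N(p)\le N(\nabla p^\top\Sigma\nabla p)$. For independent standard normal vectors $X,X'$ and $h$ in the Gaussian Sobolev space, $E|h(X)-h(X')|\le\sqrt2\,E|\nabla h(X)|$ (Pisier 1986).

**(F3)** On a class of sets of VC dimension $V$, the expected uniform error of the empirical measure of $m$ independent points is at most $C\sqrt{V/m}$ (Devroye and Lugosi 2001). The sets $\{p>0\}$, with $p$ quadratic, have $V=O(d^2)$.

An affine function $v$ is *standardized* if $N(v)=0$ and $N(v^2)=1$. Averaging over $O$ defines an orthogonal projection $\Pi$ on $L^2(N^{\otimes4})$.

### A.2 Screening

**Lemma A.1.** *Let $N$ be visible and $R\ge1$. With probability at least $e^{-CL}$, the source $\sigma_0$ satisfies*
$$N\big(\sigma_0\ge(\alpha/\kappa)N\big)\ge\epsilon^8/512,\qquad \sigma_0(|v|>R)\le e^{CL}R^{-1/2}\ \text{ for all standardized }v .$$

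*Proof.* Let $A=\{\alpha N\le\pi\le2N/\epsilon\}$. By (2.1) and Markov's inequality, $a=N(A)\ge\epsilon/2$. Suppose for now that $x_1,x_2,x_3$ are drawn from $N$.

If $x$ and $Ox$ both lie in $A^4$, then $x_4\in S$, because $N^{\otimes4}(Ox)=N^{\otimes4}(x)$. For $x\sim N^{\otimes4}$ this happens with probability $\|\Pi1_{A^4}\|_2^2\ge a^8$. Therefore
$$P\big(x_1,x_2,x_3\in A,\ N(S\cap A)\ge a^8/2\big)\ge a^8/2. \tag{A.1}$$

Let $\mathcal C=\{z\in\mathbb R^4:\ |z_1|,|z_2|,|z_3|\le\sqrt R,\ |z_4|>R\}$. For $R\ge16$, the projection of a point of $\mathcal C$ onto $\mathbf 1^\perp$ is nonzero and lies within angle $CR^{-1/2}$ of a fixed line. Since $O$ acts as a uniform orthogonal map on the three-dimensional space $\mathbf 1^\perp$, we get $P(O^{-1}z\in\mathcal C)\le C/R$ for every $z$. This bound is trivial for $R<16$.

Put $\psi(y)=P(x_1,x_2,x_3\in A,\ y\in S)$. Apply a standardized $v$ to quadruples entrywise, so that $v(Ox)=Ov(x)$. We use Chebyshev's inequality and $N\le\pi/\alpha$ on $A$, followed by (2.2) and the change of variable $z=Ox$:
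$$\begin{aligned}\int_{|v|>R}\psi\,\pi&\le\frac3R+\alpha^{-3}E\int\pi^{\otimes4}(x)\,1\{x_4\in S,\ v(x)\in\mathcal C\}\,dx\\&\le\frac3R+\alpha^{-3}\Big(\frac2{\alpha\epsilon}\Big)^4\int\pi^{\otimes4}(z)\,P\big(O^{-1}v(z)\in\mathcal C\big)\,dz\le\frac{e^{CL}}R .\end{aligned}$$
With $\tau=R^{-1/2}$, it follows that $\pi(\psi\ge\tau,\ |v|>R)\le e^{CL}\tau$ for every standardized $v$. This statement does not involve the random set $S$. Moreover,
$$E\big[1\{x_1,x_2,x_3\in A\}\,\pi(S\cap\{\psi<\tau\})\big]=\int_{\psi<\tau}\psi\,\pi\le\tau .$$
By Markov's inequality, with probability at least $a^8/4$ the event in (A.1) occurs and $\pi(S\cap\{\psi<\tau\})\le4\tau/a^8$. Both conclusions then follow from (A2).

On this event $x_1,x_2,x_3\in A$, where $\pi_0\ge(\alpha/\kappa)N$. Its probability under pilot draws is thus at least $(\alpha/\kappa)^3a^8/4$. ∎

### A.3 Recombination and the Pool

**Lemma A.2.** *Let $t,a,\delta\in(0,1/2]$. There are an integer $\ell\le(a^{-1}\log(e/\delta))^C$ and a random unit vector $\gamma\in\mathbb R^\ell$ with the following property. For every Gaussian $N$ and every source $\sigma_0$ with $N(\sigma_0\ge tN)\ge a$, the recombination $\sigma$ satisfies*
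$$N(\sigma\ge t^*N)\ge1-\delta,\qquad t^*=(ta^C)^\ell .$$
*The law of $\gamma$ depends only on $a$ and $\delta$, and it can be sampled at cost polynomial in $\ell$.*

*Proof.* All the combinations below are affine, so we may take $N$ standard. Let $A=\{\sigma_0\ge tN\}$ and $\delta_0=2^{-60}$.

*First stage.* Suppose that a source $\sigma'$ satisfies $\sigma'\ge t'N$ on a set $U$ with $N(U)\ge a$. Initially $\sigma'=\sigma_0$ and $U=A$. Form the source $(OY)_1$, with $Y_1$ drawn from $\sigma'$ and $Y_2,Y_3,Y_4$ from $\sigma_0$. For $X\sim N^{\otimes4}$, define
$$D=U\times A^3,\qquad \tau=\delta_0^2a^{11}/128,\qquad \Gamma=1\{\Pi1_D\ge\tau\},\qquad g(x)=E[\Gamma\mid X_1=x].$$
The density of the new source at $x$ is at least
$$t't^3E[\Pi1_D\mid X_1=x]\,N(x)\ge t't^3\tau\, g(x)N(x).$$

Since $\Gamma$ is invariant, $E[1_D(1-\Gamma)]=E[(\Pi1_D)(1-\Gamma)]\le\tau$. For $x\in U$ we have $g(x)\ge a^3-E[1_D(1-\Gamma)\mid X_1=x]$. Hence $V=\{g\ge a^3/2\}$ satisfies
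$$N(V)\ge N(U)-2\tau/a^3\ge a/2. \tag{A.2}$$

Next we bound the gradient of $g$. A coordinate of a uniform point on the two-sphere is uniform on $[-1,1]$, so $O_{11}$ is uniform on $[-1/2,1]$. Thus $E\,O_{11}^m\le1/(m+1)$. If $\varphi$ lies in the Hermite space of degree $m$, then
$$\|\Pi[\varphi(X_1)]\|_2^2=E[\varphi(X_1)\varphi((OX)_1)]=E[O_{11}^m]\,\|\varphi\|_2^2 .$$
The projection $\Pi$ preserves Hermite degree. The degree-$m$ components of $g$ and $\Gamma$ therefore satisfy
$$\|g_m\|_2^2=\langle\Gamma_m,\Pi[g_m(X_1)]\rangle\le\|\Gamma_m\|_2\|g_m\|_2/\sqrt{m+1}.$$
Consequently $N(|\nabla g|^2)=\sum_mm\|g_m\|_2^2\le\|\Gamma\|_2^2\le1$.

Let $U'=\{g>a^3/4\}$, and apply (F2) to $g$ clipped to $[a^3/4,a^3/2]$. The gradient of the clipped function vanishes outside $U'\setminus V$. By Cauchy–Schwarz,
$$(a^3/2)\,N(V)\,\big(1-N(U')\big)\le\sqrt{2N(U'\setminus V)} .$$
So either $N(U')\ge1-\delta_0$ or $N(U'\setminus V)\ge\delta_0^2a^8/32$. In the second case, (A.2) gives $N(U')\ge N(U)+\delta_0^2a^8/64$. On $U'$ the new source is at least $t't^3a^CN$. After $Ca^{-8}$ such steps, the covered set has measure at least $1-\delta_0$.

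*Second stage.* Suppose that $\sigma'\ge t'N$ on $U$, where $N(U^c)\le\delta'\le\delta_0$. Form $(Y_1+Y_2+Y_3-Y_4)/2$ from four calls to $\sigma'$. For standard normal inputs, the output is standard normal and has correlation $\pm1/2$ with each input.

By (F1), the conditional probability that some input lies outside $U$, given the output, has $L^2$ norm at most $4\delta'^{4/5}$. It exceeds $1/2$ on a set of measure at most $64\delta'^{8/5}\le\delta'^{3/2}$. Outside that set, the new source is at least $t'^4N/2$.

After $O(1+\log\log(e/\delta))$ such steps, the exceptional measure is at most $\delta$. Each step multiplies the number of calls by four, which gives the bound on $\ell$. Every call to $\sigma_0$ contributes a factor $t$ to the density bound, and each of the at most $\ell$ combinations contributes a factor of at least $a^C$. All steps preserve $\sum_i\gamma_i^2=1$. ∎

In (2.3) we now have $\Lambda\le(C_1L)^C$. We will choose $c_1$ small, and then choose $C_1\ge1$ so large that
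$$\beta\le\delta\le\eta\le c_1 .$$
This is possible because $\epsilon\ge1/L$. Also $\beta\le\min(e^{-L},1/\ell)$. The exponents in bounds of the form $\beta^{\pm C}$ below do not depend on $c_1$ or $C_1$. Once these two constants are fixed, $\Lambda$ and $1/\eta$ are at most $L^C$.

**Lemma A.3.** *Let $N$ be visible. With probability at least $e^{-CL}$ the pool is* good for $N$, *in the following sense. Its points are in general position, and it has a subset of at least $\beta n$ points, with uniform distribution $\nu$, such that:*

(P1) *$|\nu(p>0)-N(p>0)|\le2\delta$ for all quadratics $p$;*

(P2) *$\nu(p^2)\le3N(p^2)$ for all quadratics $p$;*

(P3) *for every standardized $v$, at most $\beta^3n$ pool points have $|v|>R_1$, where $R_1\le\beta^{-C}$.*

*Proof.* Choose $R=\beta^{-C}$ so that $\ell e^{CL}R^{-1/2}\le\beta^3/2$, and condition on the event of Lemma A.1. Put $R_1=\sqrt\ell R$. Since $\gamma$ is a unit vector whose entries sum to one, $\sigma(|v|>R_1)\le\beta^3/2$.

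By Lemma A.2, $\sigma\ge4\beta N$ on a set $U$ with $N(U)\ge1-\delta$. Hence $\sigma\ge2\beta N_U$, where $N_U=N(\cdot\mid U)\le2N$. We may therefore regard each call as marked with probability $2\beta$, the marked points being independent draws from $N_U$. They form the required subset.

For $C_2$ large, the size bound holds with probability at least $0.9$. By (F3), so does each of (P1) and (P3).

For (P2), take an $N$-orthonormal basis of the quadratics. Its Gram matrix under $N_U$ is at most $2I$. Given the size bound, (F1) shows that the empirical Gram matrix has expected squared Frobenius error at most $Cd^4/(\beta n)$. So (P2) also holds with probability at least $0.9$. General position holds almost surely because $\sigma$ has a density. ∎

Every vector $\rho$ arising in trimming satisfies
$$\rho_i\le2/(\beta^2n),\qquad \mathrm{TV}(\rho,w)\le8\eta. \tag{A.3}$$
Its support thus has at least $\beta^2n/2>d$ points, and on a good pool its fit is nondegenerate.

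### A.4 Separating Quadratics

Fix such a $\rho$, and use coordinates in which its fit $\hat N$ is standard. A quadratic $p$ *separates* if, for some sign and some real $s$,
$$N(\pm p>s)-\rho(\pm p>s)\ge40\eta .$$

**Lemma A.4.**

(a) *If $p$ is a sum of squares of affine functions and $N(p)>48\rho(p)$, then $p$ separates.*

(b) *If $\rho$ is regular and $p$ does not separate, then $N(p)-\hat N(p)\le C\sqrt{\eta\operatorname{Var}_{\hat N}(p)}$.*

(c) *Suppose that $\operatorname{Var}_{\hat N}(p)=1$, zero is a $\rho$-median of $p$, and $N(p^2)>W/12$. With probability at least $1/24$ over $X\sim N$, one of $p$, $|\nabla p|^2$ and $(\nabla p(X)\cdot y)^2$ separates.*

*Proof.* (a) The event $\{p>N(p)/2\}$ has $N$-probability at least $1/12$ by (F1), and $\rho$-probability at most $1/24$ by Markov's inequality.

(b) We may assume that $\hat N(p)=0$ and $\hat N(p^2)=1$. Then $\rho(p)=0$ and $\rho(p^2)\le W$. If $N(p^2)>2304W$, the event $\{p^2>N(p^2)/4\}$ has $N$-probability at least $1/144$ and $\rho$-probability at most $1/576$, so $p$ separates. Hence $N(p^2)\le2304W$. By Chebyshev's inequality, for every $s_0>0$,
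$$N(p)-\rho(p)=\int\big[N(p>s)-\rho(p>s)\big]\,ds\le80\eta s_0+C/s_0 .$$
Take $s_0=\eta^{-1/2}$.

(c) Put $V_0=96\cdot2304$, so that $W/12>17V_0$. If $\operatorname{Var}_N(p)\le V_0$, then $N(p)^2>16\operatorname{Var}_N(p)$. In that case $p$ has a fixed strict sign with $N$-probability at least $15/16$, and it separates because zero is a $\rho$-median.

Next, $\rho(|\nabla p|^2)=\hat N(|\nabla p|^2)\le2$. If $N(|\nabla p|^2)>96$, then $|\nabla p|^2$ separates by (a).

In the remaining case, let $r(x)=\int(\nabla p(x)\cdot y)^2N(dy)$. This is a sum of squares of affine functions of $x$, and $N(r)\ge\operatorname{Var}_N(p)>V_0$ by (F2). By (F1) and Markov's inequality, with probability at least $1/12-1/24$ we have both $r(X)>V_0/2$ and $|\nabla p(X)|^2\le2304$. The $\rho$-mean of $(\nabla p(X)\cdot y)^2$ equals $|\nabla p(X)|^2$, so (a) applies. ∎

### A.5 Proof of Proposition 1

Call $\phi$ *useful* if $\nu(\phi)-w(\phi)\ge\eta$. By Hoeffding's lemma, a useful $\phi$ changes $\mathrm{KL}(\nu\|w)$ by
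$$-\eta\nu(\phi)+\log w(e^{\eta\phi})\le-\eta^2+\eta^2/8\le-\eta^2/2 .$$

*Step 1: separation suffices.* Suppose that $N(p>s)-\rho(p>s)\ge40\eta$; the other sign is symmetric. Then $p$ is not constant, so there is an $s'$ with $N(s<p\le s')=20\eta$. By (P1), $s<p(y_*)\le s'$ with probability at least $\beta\eta$. In that case (P1) and (A.3) show that $\phi=1\{p>p(y_*)\}$ satisfies
$$\nu(\phi)-w(\phi)\ge40\eta-20\eta-2\delta-8\eta\ge\eta .$$

By Lemma A.2, the anchor source is at least $\exp(-L^C)N$ outside a set of $N$-measure $\beta^{C_3}$. To prove (ii), it is therefore enough to show that $p$ separates with probability at least $\beta^C$ when the anchors are drawn from $N$. We then choose $C_3$ larger than this exponent by one. From now on the anchors have law $N$.

*Step 2: comparison of second moments.* Let $u$ denote the final trimming vector. If $|\nu(u)-w(u)|\ge\eta$, then $u$ or $1-u$ is useful, and (ii) holds. The initial cap removes fewer than $\beta^2n$ points, of total $\nu$-mass at most $\beta$. So this case includes immediate termination of trimming.

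Assume henceforth that $|\nu(u)-w(u)|<\eta$. Then $\nu(u<1/2)\le18\eta$. Also $\nu(\log_+(\nu/w))\le\Lambda+1\le2\Lambda$, which gives $\nu(w<\beta^{2000}\nu)\le1/1000$.

For a nonzero quadratic $p$, (F1) and (P1) give $\nu(p^2>N(p^2)/4)\ge1/144-4\delta$. Removing the two exceptional sets leaves $\nu$-mass at least $1/200$. Every $\rho$ arising during trimming dominates $uw$, so
$$N(p^2)\le\beta^{-C}\rho(p^2)\quad\text{for all such }\rho\text{ and all quadratics }p. \tag{A.4}$$

*Step 3: there is no candidate.* Here $w(1-u)=8\eta$, so $\nu(1-u)>7\eta$. If the $j$th step uses the multiplier $h_j$, then $\Delta_j\ge h_j\rho_j(p_j^2)/2$. By (P2), the $\nu$-mass it removes is at most
$$3h_jN(p_j^2)\le6\Delta_j\,N(p_j^2)/\rho_j(p_j^2).$$
Since $\rho_j(p_j^2)>W$, the steps with $N(p_j^2)\le W/12$ remove at most $4\eta$ in total. The initial cap removes at most $\eta$. The other steps therefore remove at least $2\eta$.

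By (A.4), those steps account for a fraction at least $\beta^C$ of $\sum_j\Delta_j$. Lemma A.4(c) shows that (2.4) yields a separating quadratic with probability at least $\beta^C$. Thus (ii) holds.

*Step 4: a candidate is not too far from $N$.* Let $\rho$ be regular. Make $\hat N$ standard and write $N=N(\mu,\Sigma)$. By regularity and (A.4), every quadratic with $\hat N(p)=0$ satisfies $N(p)^2\le\beta^{-C}\operatorname{Var}_{\hat N}(p)$. Applying this to linear and to centered quadratic forms gives
$$|\mu|+\|\Sigma-I\|_F\le\beta^{-C}. \tag{A.5}$$

For a standardized $v$, regularity gives $\rho(v^4)\le(1+2W)\rho(v^2)^2$. By Paley–Zygmund, $\rho(v^2>\rho(v^2)/2)\ge1/(4+8W)$. On the other hand, (P3) and (A.3) give $\rho(|v|>R_1)\le2\beta<1/(4+8W)$. Hence $\operatorname{Var}_{\hat N}(v)\le\rho(v^2)\le2R_1^2$, which means that
$$\|\Sigma^{-1}\|_{\mathrm{op}}\le\beta^{-C}. \tag{A.6}$$
If $\tau_i$ are the eigenvalues of $\Sigma$, then
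$$2\,\mathrm{KL}(N\|\hat N)\le|\mu|^2+\sum_i(\tau_i-1)^2/\tau_i\le\beta^{-C}.$$
It remains to prove (ii) when $N(T)-\hat N(T)>\epsilon$.

*Step 5: converting the test into a quadratic.* Let $N_\theta$ be the law of $X\cos\theta+\xi\sin\theta$, where $X\sim N$ and $\xi$ is an independent standard normal vector. Put $\Phi(\theta)=N_\theta(T)$. For $\theta\le1/2$, the formula for the divergence between Gaussians and (A.5)–(A.6) give
$$2\,\mathrm{KL}(N_\theta\|N)\le(1-\cos\theta)^2\mu^\top\Sigma^{-1}\mu+\sin^4\theta\,\|\Sigma^{-1}-I\|_F^2\le\theta^4\beta^{-C}.$$
By Pinsker's inequality, we can fix $C_4$ so that $\Phi(\theta_0)-\Phi(\pi/2)\ge\epsilon/2$.

Differentiating the Gaussian density in its mean and covariance gives
$$\partial_\theta N_\theta=\sin\theta\;\mu\cdot\nabla N_\theta+\sin\theta\cos\theta\,\langle I-\Sigma,\nabla^2N_\theta\rangle .$$
Writing $N_\theta$ as a convolution and differentiating the density of $\xi\sin\theta$ gives
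$$\int T\,\nabla N_\theta=-\frac{E[b\mid\theta]}{\sin\theta},\qquad \int T\,\nabla^2N_\theta=\frac{E[H\mid\theta]}{\sin^2\theta}.$$
Let $p$ be the first quadratic in (2.5), and put
$$D=N(p)-\hat N(p)=\sin\theta\;b\cdot\mu+\cos\theta\,\big\{\langle H,\Sigma-I\rangle+\mu^\top H(\mu-X')\big\}.$$
The term containing $X'$ has conditional mean zero. Hence $E[D\mid\theta]=-\sin\theta\,\Phi'(\theta)$, and
$$E\,D=\frac{\Phi(\theta_0)-\Phi(\pi/2)}{\int_{\theta_0}^{\pi/2}d\theta/\sin\theta}\ge\frac{c\,\epsilon}\Lambda. \tag{A.7}$$

Given $\theta$ and $X$, Bessel's inequality bounds the squared norms of the means of $b$ and $H$ by $1$ and $2$. Their total variances are at most $d/d^2$ and $(d^2+d)/d^2$. So $E|b|^2\le2$ and $E\|H\|_F^2\le4$. Together with (A.5), this gives $E\,D^2\le\beta^{-C}$.

Let $\mathcal B$ be the event that one of the two quadratics in (2.5) separates. Whether $|Hy|^2$ separates does not depend on $X'$. When it does not, Lemma A.4(a) gives $E[|HX'|^2\mid H]\le48\|H\|_F^2$. Since
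$$\operatorname{Var}_{\hat N}(p)^{1/2}\le|b|+2\|H\|_F+|HX'|,$$
Lemma A.4(b) yields $E[D1_{\mathcal B^c}]\le C\sqrt\eta=C\sqrt{c_1}\,\epsilon/\Lambda$.

For $c_1$ small, this is at most half of the lower bound in (A.7). By Cauchy–Schwarz,
$$P(\mathcal B)\ge\big(E[D1_{\mathcal B}]\big)^2\big/E\,D^2\ge\beta^C .$$
Step 1 now gives (ii). ∎

### A.6 Proof of Theorem 1

We prove the bounds with $C\epsilon$ in place of $\epsilon$. Rescaling $\epsilon$ then gives the theorem. Fix $q^*=\sum_k\omega_kN_k\in\mathcal M_K$ within $\epsilon$ of the optimum for the chosen criterion, and let $J$ index its visible components.

*Step 1: lists of candidates.* Fix a rule that assigns a test $T_{\hat N}$ to each candidate. Run a learner for $m=\lfloor2\Lambda/\eta^2\rfloor+1$ rounds. On a good pool the initial divergence is at most $\Lambda$, so $m$ successive decreases of $\eta^2/2$ are impossible. Multiplying the conditional probabilities in Proposition 1 shows that, for a given visible $N$, alternative (i) occurs in some round with probability at least $\exp(-L^C)$.

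Hence $\exp(L^C)$ independent learners produce a list that contains, for every $k\in J$, a Gaussian $\hat N_k$ with
$$\hat N_k(T_{\hat N_k})\ge N_k(T_{\hat N_k})-\epsilon. \tag{A.8}$$
Increasing $C$ makes the failure probability small enough for all the union bounds below.

*Step 2: the criteria.* Functions of $\pi$-distributed variables are considered on $\{\pi>0\}$. For $r=q/\pi$ and independent $X,Y\sim\pi$,
$$1-\mathrm{TV}(\pi,q)=E\min\{r(X),1\},\qquad \mathrm{acc}(q)=E\min\{r(X),r(Y)\}.$$
Let $\zeta$ be uniform on $[-\epsilon,\epsilon]$, with distribution function $\chi$. According to the criterion, define for $r\ge0$ in $L^1(\pi)$
$$F(r)=E\min\{r(X)+\zeta,1\}\qquad\text{or}\qquad F(r)=\tfrac12E\min\{r(X)+\zeta,r(Y)\}.$$
Smoothing changes each expectation by at most $\epsilon$. The functional $F$ is concave, increasing and $1$-Lipschitz in $L^1(\pi)$. Its derivative is
$$g_r(x)=\chi(1-r(x))\qquad\text{or}\qquad g_r(x)=E\,\chi(r(Y)-r(x)),$$
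which takes values in $[0,1]$. We set $g_r=0$ where $\pi=0$. Since $\chi$ is $1/(2\epsilon)$-Lipschitz,
$$-\pi\big((r'-r)^2\big)/\epsilon\le F(r')-F(r)-\pi\big(g_r(r'-r)\big)\le0. \tag{A.9}$$

Put
$$r^*=\sum_{k\in J}\omega_k(N_k/\pi)\,1\{\pi\ge\alpha N_k\}.$$
The set where $\pi<\alpha N_k$ for some $k$ has $\pi$-measure at most $K\alpha=\epsilon$. Setting $q^*/\pi$ to zero there lowers either unsmoothed criterion by at most $2\epsilon$. Outside that set, the components with $k\notin J$ have total mass at most $\epsilon$. Therefore
$$F(r^*)\ge F(q^*/\pi)-C\epsilon. \tag{A.10}$$
If $J$ is empty, every output is $C\epsilon$-optimal, so assume that it is not.

*Step 3: guessing $Z$.* Run a learner with $T=0$ and take the candidate $\hat N$ of a random round. Fix a visible $N$. With probability at least $\exp(-L^C)$, this candidate exists and has $\mathrm{KL}(N\|\hat N)\le\beta^{-C}$. Then $N(|\log(N/\hat N)|)\le\beta^{-C}+1$.

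Let $A$ be as in Lemma A.1. By Markov's inequality, $|\log(\pi/\hat N)|\le Q$ on a subset of $A$ of $N$-measure at least $\epsilon/4$, where $Q=\beta^{-C}$ with a larger $C$. Draw a pilot point $Y$ and a uniform $U\in[-2Q,2Q]$, and put $\tilde Z=e^Uf(Y)/\hat N(Y)$. With probability at least $\exp(-L^C)$,
$$\tilde\pi:=f/\tilde Z=\lambda\pi\quad\text{for some }\lambda\in[1-\epsilon,1].$$
We condition on this event in Steps 4–6.

*Step 4: the derivative as a test.* Let $\bar q$ be a source whose density can be evaluated, and let $r=\bar q/\tilde\pi$. We claim that there is a test $T_r$ with $|T_r-g_r|\le2\epsilon$. For the first criterion, $g_r$ is computed directly. For the second, at points where $\pi>0$,
$$g_r(x)=\chi(-r(x))+\lambda^{-1}\int_{\pi>0}\bar q(y)\,\frac{\chi(r(y)-r(x))-\chi(-r(x))}{r(y)}\,dy .$$
The second term lies in $[0,1]$, so omitting $\lambda^{-1}$ changes it by at most $\epsilon$. The quotient lies in $[0,1/(2\epsilon)]$, so $\lceil\epsilon^{-4}\rceil$ calls to $\bar q$ estimate the integral with mean absolute error at most $\epsilon$. Clip the resulting estimate of $g_r(x)$ to $[0,1]$, and let $T_r(x)$ be its expectation. Set $T_r=0$ where $f=0$.

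*Step 5: adding components.* Put $B=2K/\epsilon^2$ and
$$r_{\hat N}=(\hat N/\tilde\pi)\,1\{\hat N\le B\tilde\pi\},$$
so that $\pi(r_{\hat N}^2)\le2B$. Start from $r_0=0$. Given the current iterate $r=r_j$, apply Step 1 with $T_{\hat N}=T_r1\{\hat N\le B\tilde\pi\}$. Estimate $\hat N(T_{\hat N})$ to within $\epsilon$ for each member of the list, and select the largest estimate.

On $\{\pi\ge\alpha N_k\}$, the inequality $\hat N_k>B\tilde\pi$ implies $\hat N_k>N_k/\epsilon$. The latter event has $N_k$-probability at most $\epsilon$. By (A.8), the selected $\hat N$ therefore satisfies
$$\pi(g_rr_{\hat N})\ge\max_{k\in J}N_k\big(g_r1\{\pi\ge\alpha N_k\}\big)-8\epsilon\ge\pi(g_rr^*)-8\epsilon .$$

Set $r_{j+1}=(1-h_j)r_j+h_jr_{\hat N}$, with $h_j=2/(j+2)$. Each $\tilde\pi r_j$ is a mixture of truncated Gaussian densities, so Step 4 continues to apply. By (A.9), the quantity $e_j=F(r^*)-F(r_j)-8\epsilon$ satisfies
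$$e_{j+1}\le(1-h_j)e_j+4Bh_j^2/\epsilon .$$
Induction gives $e_j\le16B/(\epsilon(j+2))$ for $j\ge1$. This is at most $\epsilon$ at $j=\lceil32K/\epsilon^4\rceil$.

Let $q$ be the corresponding mixture of the untruncated Gaussians. Then $q/\pi\ge\lambda r_j$, and (A.10) gives $F(q/\pi)\ge F(q^*/\pi)-C\epsilon$. One run thus costs at most $d^C\exp(L^C)$ and is $C\epsilon$-optimal with probability at least $\exp(-L^C)$.

*Step 6: using only $K$ components.* Guess nonnegative multiples $\hat\omega_k$ of $\epsilon/K$ with sum at most one. With probability at least $e^{-KL}$, they are the rounded-down values of $\omega_k$ for $k\in J$, and zero otherwise.

Create $K$ independent learners. In each round, let $\bar q=\sum_k\hat\omega_k\hat N_k$, summed over the learners that have a candidate. Put $r=\bar q/\tilde\pi$, and update one uniformly chosen learner using the test $T_r$.

Suppose that the $k$th pool is good for $N_k$ for every $k\in J$. Unless all these learners satisfy alternative (i), Proposition 1 gives probability at least $K^{-1}\exp(-L^C)$ that one of their divergences falls by $\eta^2/2$ while the others are unchanged. Hence, with overall probability at least $\exp(-KL^C)$, they satisfy (i) simultaneously in one of the first $Km$ rounds. In that round,
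$$\pi(g_rr)\ge\bar q(T_r)-2\epsilon\ge\sum_{k\in J}\hat\omega_kN_k(T_r)-3\epsilon\ge\pi(g_rr^*)-6\epsilon .$$
By (A.9), $F(r)\ge F(r^*)-6\epsilon$. Normalizing $\bar q$ gives $q\in\mathcal M_K$ with $q/\pi\ge\lambda r$; if $\bar q=0$, take any Gaussian. By (A.10), this $q$ is $C\epsilon$-optimal. We retain the mixture from every round.

*Step 7: selection.* Repeat the construction, including the guess of $Z$, independently $\exp(L^C)$ times for Step 5 or $\exp(KL^C)$ times for Step 6. With probability at least $0.95$, one of the resulting mixtures is $C\epsilon$-optimal.

To compare acceptance rates, use the identity
$$Z\,\mathrm{acc}(q)=E\min\{f(X)/q(X),\,f(Y)/q(Y)\},\qquad X,Y\sim q\text{ independent}.$$
The variable being averaged has second moment $\int_0^\infty2s\,q(f/q>s)^2\,ds\le2Z^2$. By Chebyshev's inequality, all these means can be estimated to within $\epsilon Z$ at the stated cost, with probability at least $0.95$. The factor $Z$ is common to all mixtures, so we select the largest estimate.

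When $\kappa=1$, use instead
$$\mathrm{TV}(\pi,q)=\sup_s\big[\pi(f/q>s)-q(f/q>s)\big].$$
By (F3), draws from $\pi$ and from each $q$ estimate all these distances to within $\epsilon$ at the stated cost.

Finally, the integrand defining $\mathrm{acc}(q)$ is at least $\min(\pi,q)(x)\min(\pi,q)(y)$, and its integral over $y$ is at most $\min(\pi,q)(x)$. Thus
$$\big(1-\mathrm{TV}(\pi,q)\big)^2\le\mathrm{acc}(q)\le1-\mathrm{TV}(\pi,q),$$
which gives the total variation bound in (a). ∎
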